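# Sparse Equisigned Tensor PCA: Sharp Thresholds and a Polynomial Gain from Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noisy rank one matrix, knowing that a singular vector is equisigned lowers the worst-case critical signal strength by only a constant factor. We show that the gain becomes polynomial once two factors are equisigned. We consider a rank one tensor in Gaussian noise with one $s$-sparse factor in $\mathbb R^p$ and $d$ equisigned factors in $\mathbb R^n$ of arbitrary, unknown shape. For $s=o(p)$ and $h=s\log(p/s)=o(n)$, we prove that estimation of the sparse factor breaks down, in the minimax sense, at the squared signal strength
$$
n^{1-2^{-d}}\,\Big(\frac{2h}{\kappa}\Big)^{2^{-d}}\Big(\log\log\frac nh\Big)^{1-2^{1-d}},\qquad \kappa=\min_{x>0}\frac{e^x-1}{x^2}\approx1.544 .
$$
The constant is sharp. Without the sign assumption, order $n$ is necessary for every $d\ge2$. We also find the exact size of the smallest detectable coordinate and the minimax radius for detecting a nonnegative rank one tensor. For matrices, the squared radius is $n^{3/4}\sqrt{\log\log n}$. The results allow unequal dimensions. Even when the dimensions are equal, the least favorable signal has a different sparsity in every mode.

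## 1 Introduction

Principal component analysis (PCA) fails in high dimensions when the signal is weak, and sparsity of the principal component postpones this failure [2, 3]. Prasadan, Nadakuditi and Paul [1] added a second assumption, that the right singular vector is *equisigned*, meaning that its entries share one sign. Their SEPCA algorithms select rows by their sums or by their norms. Sums do better when the equisigned vector is spread out, and norms do better when it is concentrated. They mention, without pursuing it, an extension to rank one tensors in which all factors but one are equisigned.

We ask what the signs are worth in that tensor model when nothing is known about the shapes of the factors. Results for one signed factor suggest that they are worth little. Nonnegative PCA improves the worst-case threshold of PCA by a constant factor [4], and its minimax rates equal the unconstrained ones [6]. The squared radius for testing against the nonnegative orthant is of order $\sqrt n$, as it is for all of $\mathbb R^n$ [5].

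One may ask *how this differs from submatrix detection.* There the signal is elevated on a block of a given size, and the theory combines sum and scan tests [7, 8]. Knight and Chhor [9], following their work on bipartite graphs [10], determine the rate for all block sizes in a matrix, up to constants. For $d=2$, the order of our testing lower bound can be obtained by optimizing their rate over the block size. The recent paper [11] gives a rate equation, also up to constants, for blocks in arrays of fixed order. Our equisigned factors need be neither sparse nor flat, our main goal is estimation, and our thresholds for estimation and selection have exact constants. Exact thresholds for sparse tensor PCA are known for symmetric spikes with Bernoulli or Bernoulli–Rademacher priors [15]. As we will see, symmetric spikes are far from least favorable here.

The main contribution of this paper is the exact minimax breakdown point for any number of equisigned factors. Several ingredients come from earlier work. The exponential statistic is the linearized likelihood ratio of a two-point mixture, and the constant $\kappa$ solves an extremal problem of the kind used for vector testing by Ingster and Suslina [12]. Scanning one mode while applying a nonlinear statistic to another is the idea behind the max truncated $\chi^2$ test [9, 10]. The last step of our lower bound is a conditional second moment argument in the style of [13, 14, 15].

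Section 2 sets up the problem and Section 3 gives the algorithms. Section 4 states the results, and Section 5 explains which signals are hardest. Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

Fix $d\ge1$ and let $n_1\le\dots\le n_d$. We observe
$$
\mathbf X=\theta\,\mathbf u\otimes\mathbf v_1\otimes\dots\otimes\mathbf v_d+\mathbf G\in\mathbb R^{p\times n_1\times\dots\times n_d},\tag{1}
$$
where $\theta>0$ and $\mathbf G$ has i.i.d. $N(0,1)$ entries. All factors are unit vectors. The support $I$ of $\mathbf u$ has at most $s$ elements, and each $\mathbf v_j$ is equisigned. Moving signs into $\mathbf u$, we take $\mathbf v_j\ge0$. For $d=1$ this is the model of [1], where our $\theta$ would be written $\sqrt n\,\theta/\sigma$.

Write $\mathbf X_i$ for the $i$th slice along the first index, and $\mathbf X_{\mathbf b}=\sum_ib_i\mathbf X_i$. Let $\mathcal C(\lambda)$ be the set of nonnegative rank one tensors in $\mathbb R^{n_1\times\dots\times n_d}$ of Euclidean norm at least $\lambda$. We write $\mathbf Z$ for a standard Gaussian tensor of this size, $Z$ for a standard Gaussian variable, and $\Phi$ for its distribution function.

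### 2.1 Motivation: Breakdown without Signs

Let $d\ge2$ and drop the sign assumption. Draw $\mathbf v_{d-1}$ and $\mathbf v_d$ as normalized vectors of independent random signs, and fix the other factors. Let $O_{d-1},O_d$ be the inner products between two independent draws. For $\theta^4<n_{d-1}n_d$, the likelihood ratio against pure noise has second moment
$$
\mathbb E\,e^{\theta^2O_{d-1}O_d}\le\mathbb E\,e^{\theta^4O_{d-1}^2/(2n_d)}\le\Big(1-\frac{\theta^4}{n_{d-1}n_d}\Big)^{-1/2}.
$$
So the data are indistinguishable from noise when $\theta^2=o(\sqrt{n_{d-1}n_d})$, whatever $\mathbf u$ is. With equal dimensions, this is a barrier at $\theta^2\asymp n$.

### 2.2 Problem Statement

We seek the smallest $\theta$ at which some estimator correlates with $\mathbf u$, and the smallest $|\theta u_i|$ at which coordinate $i$ can be selected without false positives. Both guarantees must hold for all factors in (1).

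The answers are values of one function of a *budget* $h$, the logarithm of the number of candidates to be examined. We assume that
$$
\liminf h>0,\qquad n_1/h\to\infty,\qquad \log(n_d/h)=O\big(\log(n_1/h)\big),\tag{2}
$$
and we put $L=\log(n_1/h)$ and $\omega=\log L$.

The function $\phi(x)=(e^x-1)/x^2$ is convex on $(0,\infty)$. Its minimizer $x_*\approx1.594$ solves $xe^x=2(e^x-1)$, and $\kappa=\phi(x_*)$. Define
$$
T_0=2h,\qquad T_1=\sqrt{2n_1h/\kappa},\qquad T_j=\sqrt{\omega\,n_jT_{j-1}}\quad(2\le j\le d),\tag{3}
$$
and
$$
T(h)=T_d=\omega^{1-2^{1-d}}\,(2h/\kappa)^{2^{-d}}\;n_d^{1/2}\,n_{d-1}^{1/4}\cdots n_1^{2^{-d}}.\tag{4}
$$

## 3 Proposed Algorithms

### 3.1 Statistics and Thresholds

For each mode $j$, a dictionary $\mathcal D_j$ lists the following unit vectors, each with a penalty:

- the constant vector $\bar{\mathbf 1}=n_j^{-1/2}(1,\dots,1)$, with penalty $0$;
- the vector $\mathbf z/\|\mathbf z\|_2$, for each $\mathbf z\in\mathbb Z_{\ge0}^{n_j}$ with $1\le m=\|\mathbf z\|_1\le\lceil\omega n_j\rceil$, with penalty $m\log\big(2e(1+n_j/m)\big)$.

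Contracting a mode with $\bar{\mathbf 1}$ sums it, as in sum-SEPCA. The other vectors scan it.

Let $M=L^{2/3}$ and $B=e^{3\sqrt\omega M}$, so that $B=e^{o(L)}$. For $a\in\{\sqrt{x_*},\sqrt\omega\}$, put $R_a(z)=e^{az-a^2/2}$ and $V_a=e^{a^2}-1$. Let $g_a$ equal $R_a$ on $(-\infty,2M]$ and continue along the tangent line beyond $2M$.

Given a tensor $\mathbf Y\in\mathbb R^{n_1\times\dots\times n_d}$, we form the following statistics.

| Type | Choices | Statistic | Threshold |
|---|---|---|---|
| Linear | $\mathbf w_j\in\mathcal D_j$ for all $j$ | $\langle\mathbf Y,\mathbf w_1\otimes\dots\otimes\mathbf w_d\rangle$ | $\sqrt{2H}$ |
| Exponential | $a$, a mode $t$, and $\mathbf w_j\in\mathcal D_j$ for $j\ne t$ | $\sum_{r=1}^{n_t}\big(g_a(\xi_r)-\mathbb Eg_a(Z)\big)$ | $\sqrt{2n_tV_aH}+BH$ |

Here $\boldsymbol\xi\in\mathbb R^{n_t}$ is the contraction of $\mathbf Y$ with the $\mathbf w_j$, $j\neq t$. The number $H$ is $h+3d$ plus the penalties of the chosen vectors.

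Let $J_h(\mathbf Y)$ be the maximum, over all choices, of the statistic minus its threshold. The function $J_h$ is convex, and it is nondecreasing in each entry of $\mathbf Y$.

**Algorithm 1 (Estimation).** Input: $s$ and a constant $A>1$.

1. For each support of size $s$, take a smallest $1/\log(p/s)$-net of the unit sphere on that support. Let $\mathcal N$ be the union of these nets.
2. With $h=s\log(p/s)$, return $\widehat{\mathbf u}\in\arg\max_{\mathbf b\in\mathcal N}J_{Ah}(\mathbf X_{\mathbf b})$.

**Algorithm 2 (Coordinate selection).** With $h'=\log p+\log\log p$, return
$$
\widehat I=\{i:\ J_{h'}(\mathbf X_i)>0\ \text{ or }\ J_{h'}(-\mathbf X_i)>0\}.
$$

### 3.2 Computational Complexity

Both algorithms are exhaustive searches, and our results concern statistical limits. For $d\geq 2$ a computational gap should be expected. Under planted clique conjectures, polynomial-time detection of a block of side $\sqrt n$ already needs squared norm $n^{d/2-o(1)}$ [8].

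## 4 Main Results

**Theorem 1.** *In model (1), assume that $s/p\to0$ and that $h=s\log(p/s)$ satisfies (2). Fix $\epsilon\in(0,1)$.*

*a. Fix $A>1$. Uniformly over all factors and all $\theta$ with $\theta^2\ge(1+\epsilon)A^{2^{-d}}\theta_{crit}^2$, Algorithm 1 satisfies*
$$
\langle\widehat{\mathbf u},\mathbf u\rangle\ge1-A^{-1/2}-o_{\mathbb P}(1).
$$

*b. Every estimator with $\|\widehat{\mathbf u}\|_2\le1$ satisfies*
$$
\inf\ \mathbb E\,|\langle\widehat{\mathbf u},\mathbf u\rangle|\to0,
$$
*where the infimum is over all factors and all $\theta\ge(1-\epsilon)\theta_{crit}$.*

*Here $\theta_{crit}^2=T\big(s\log(p/s)\big)$.*

The proof is in Appendices A and B. Taking $A$ near $1$ gives positive correlation at any fixed multiple of $\theta_{crit}$ greater than one. Letting $A$ grow slowly gives consistency whenever $\theta/\theta_{crit}\to\infty$.

### 4.1 Smallest Detectable Coordinate

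**Theorem 2.** *In model (1), assume that $p\to\infty$ and that $h=\log p$ satisfies (2). Fix $\epsilon\in(0,1)$.*

*a. Uniformly over $s$, $\theta$ and all factors, Algorithm 2 satisfies $\mathbb E|\widehat I\setminus I|\to0$ and*
$$
\min_{i:\ |\theta u_i|\ge(1+\epsilon)\beta_{crit}}\mathbb P(i\in\widehat I)\to1 .
$$

*b. For every selection rule, there are signals with $I=\{i\}$ and $|\theta u_i|\ge(1-\epsilon)\beta_{crit}$ for which $\mathbb P(\widehat I=I)\to0$.*

*Here $\beta_{crit}^2=T(\log p)$.*

The proof is in Appendix C. Like the family-wise error thresholds of [1], $\beta_{crit}$ does not involve $s$. Part (b) shows that no smaller threshold is valid for all $s$, even for rules that pool slices.

The table compares squared coordinate sizes when all $n_j=n$.

| $d$ | $\ell_2$-SEPCA [1] on the unfolded tensor (order) | Necessary without signs (order) | $\beta^2_{crit}$ (exact) |
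|---|---|---|---|
| 1 | $n^{1/2}\log p$ | $(n\log p)^{1/2}$ | $n^{1/2}(2\kappa^{-1}\log p)^{1/2}$ |
| 2 | $n\log p$ | $n$ | $n^{3/4}\omega^{1/2}(2\kappa^{-1}\log p)^{1/4}$ |
| 3 | $n^{3/2}\log p$ | $n$ | $n^{7/8}\omega^{3/4}(2\kappa^{-1}\log p)^{1/8}$ |

### 4.2 Detecting a Nonnegative Rank One Tensor

**Theorem 3.** *Assume (2) with $h=1$. Given $\mathbf Y=\boldsymbol\mu+\mathbf Z$, consider testing $\boldsymbol\mu=0$ against $\boldsymbol\mu\in\mathcal C(\lambda)$.*

*a. If $\lambda^2/T(1)\to\infty$, the minimax sum of the two error probabilities tends to $0$.*

*b. If $\lambda^2/T(1)\to0$, it tends to $1$.*

The proof is in Appendix C. With equal dimensions, the squared radius is
$$
n^{1-2^{-d}}(\log\log n)^{1-2^{1-d}}.
$$
The case $d=1$ is the known orthant rate [5].

**Remark.** Theorem 2 of [1] lists a critical size for HC-$\ell_2$-SEPCA that is of order $\log p$ in our units. That entry conflicts with Theorem 3(b) when $\log p=o(n^{1/4})$, so we do not compare with it. Its derivation applies to $\chi^2_n$ a boundary meant for fixed degrees of freedom, and it takes the noncentrality to be a norm instead of a squared norm.

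## 5 A geometric view: which signals are hardest?

This section is informal and is not used in the proofs.

Let $k_j=\|\mathbf v_j\|_1^2$. The squared cosine between $\mathbf v_j$ and $\bar{\mathbf 1}$ is $k_j/n_j$, so summing mode $j$ keeps this fraction of the signal energy. A signal of order $j$ and energy $T_j$ must survive two tests.

The first test sums mode $j$. What remains must be undetectable at order $j-1$, which forces $T_jk_j/n_j\le T_{j-1}$.

The second test scans the earlier modes and applies the exponential statistic to mode $j$. Up to powers of $\omega$, the scan costs $T_{j-1}L$, and the statistic has squared signal-to-noise ratio $T_{j-1}e^{T_j/k_j}$. This forces $T_j/k_j\le\log L=\omega$.

Multiplying the two constraints gives the recursion (3). In the first mode nothing is scanned. There the squared signal-to-noise ratio $T_1^2\phi(T_1/k_1)/n_1$ is compared with $2h$, which produces $\kappa$.

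For equal dimensions and $h=n^{o(1)}$, the hardest factors therefore have sparsities near $n^{1/2},n^{3/4},n^{7/8},\dots$. If all $k_j$ equal a common $k$, the linear statistics already succeed near $\min\{(n/k)^d,k\}\le n^{d/(d+1)}$, which is polynomially smaller for $d\ge2$.

## 6 Conclusions

We have found the exact minimax breakdown point of sparse equisigned PCA in every order. One equisigned factor improves a constant, while two or more improve the power of the dimension. The optimal procedure sums some modes, scans others, and applies an exponential statistic to at most one. The results are asymptotic, and the iterated logarithm suggests that convergence is slow. The estimation error above $\theta_{crit}$ is bounded by Theorem 1(a), but we do not claim that this bound is exact.

## Appendix A: Proof of Theorem 1(a)

In all appendices, statements hold sufficiently far along the sequence of problems, and error terms are uniform over signals. The constants $c,C>0$ may depend on $d$, on fixed parameters such as $\epsilon$, and on the constants in (2).

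### A.1 Preliminaries

For $S\subseteq\{1,\dots,d\}$, let $T_S$ be the result of running (3), with the same $\omega$, on the dimensions indexed by $S$ in increasing order. In particular $T_\emptyset=2h$. We write $S-t$ for $S\setminus\{t\}$.

**Lemma 1.** *Let $t\in S$. Then $T_{S-t}\le e^{-cL}T_S$ and $T_S^2\ge n_tT_{S-t}/2$. If $|S|\ge2$, then $T_S^2\ge\omega n_tT_{S-t}$.*

*Proof.* Let $n_{(r)}$ be the $r$th largest dimension in $S$. By (4),
$$
\log(T_S/h)=\sum_{r=1}^{|S|}2^{-r}\log(n_{(r)}/h)+O(\log\omega).
$$
Deleting $t$ increases no term of the sum and removes the last term, which is at least $2^{-d}L$. This gives the first claim.

If $|S|\geq2$, then $\sqrt{\omega n_tT_{S-t}}$ is the product (4) for $S$ with its exponents reassigned among the dimensions. By rearrangement it is at most $T_S$. If $|S|=1$, then $T_S^2=n_tT_\emptyset/\kappa$, and $\kappa<2$. ∎

**Lemma 2.** *Let $\mathbf v\ge0$ be a unit vector in $\mathbb R^{n_j}$, and let $k\ge\max(h,\|\mathbf v\|_1^2)$. Some $\mathbf w\in\mathcal D_j$ has $\langle\mathbf w,\mathbf v\rangle^2\ge1-1/\omega$ and penalty at most $C\omega Lk$.*

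*Proof.* We use Maurey's sampling argument [19]. Let $\mathbf z$ be multinomial with $m=\lceil\omega\|\mathbf v\|_1^2\rceil$ trials and probabilities $\mathbf v/\|\mathbf v\|_1$. Then
$$
\mathbb E\big\|\,\|\mathbf v\|_1\mathbf z/m-\mathbf v\big\|_2^2\le\|\mathbf v\|_1^2/m\le1/\omega .
$$
So some $\mathbf z$ spans a line within squared distance $1/\omega$ of $\mathbf v$. The penalty increases with $m$, and $m\le2\omega k$. Hence the penalty is at most $2\omega k\log(2e(1+n_d/h))\le C\omega Lk$. ∎

### A.2 Size and Power on One Slice

**Proposition 1.** *Assume (2) and $h\to\infty$, and fix $\epsilon\in(0,1)$. Then $\mathbb P(J_h(\mathbf Z)>0)\le e^{-h}$. Moreover, $\mathbb P(J_h(\boldsymbol\mu+\mathbf Z)>0)\to1$ uniformly over $\boldsymbol\mu\in\mathcal C\big(\sqrt{(1+\epsilon)T(h)}\big)$.*

*Proof.* We drop the subscript $a$. Since $0\le g'\le R'$, the function $g$ is a $1$-Lipschitz function of $R$. Hence
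$$
\operatorname{Var}g(y+Z)\le\operatorname{Var}R(y+Z)=e^{2ay}V.\tag{5}
$$
Also $\mathbb Eg'(y+Z)\ge ae^{ay}\Phi(2M-y-a)$. Integrating gives
$$
\mathbb Eg(y+Z)-\mathbb Eg(Z)\ge\Phi(M-a)\,(e^{ay}-1),\qquad0\le y\le M.\tag{6}
$$

**Size.** We use Bernstein's inequality [17, Theorem 2.10]. Suppose independent centered variables satisfy $\sum\mathbb EU_r^2\le v$ and $\sum\mathbb E(U_r)_+^q\le\frac{q!}2vB^{q-2}$ for all integers $q\ge3$. Then $\mathbb P(\sum U_r\ge\sqrt{2vH}+BH)\le e^{-H}$.

We have $0\le g\le R$ and $g(z)\le ae^{2aM}(1+|z|)$. Therefore, for $q\ge3$,
$$
\begin{aligned}
\mathbb Eg(Z)^q&\le e^{a^2}(ae^{2aM})^{q-2}\,\mathbb E(1+|Z+2a|)^{q-2}\\
&\le e^{a^2}(ae^{2aM})^{q-2}(q-2)!\,e^{2a+3}\le\tfrac{q!}2VB^{q-2}.
\end{aligned}
$$
Together with (5), this shows that under pure noise each exponential statistic exceeds its threshold with probability at most $e^{-H}$. The Gaussian tail bound gives the same for each linear statistic.

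At most $(e(1+n_j/m))^m$ vectors $\mathbf z\in\mathbb Z^{n_j}_{\geq 0}$ have $\|\mathbf z\|_1=m$. So the sum of $e^{-\text{penalty}}$ over $\mathcal D_j$ is at most $2$. The union bound gives $(d+1)2^de^{-h-3d}\le e^{-h}$.

**Choice of modes.** Write $\boldsymbol\mu=\lambda\,\mathbf v_1\otimes\dots\otimes\mathbf v_d$, and put
$$
k_j=\|\mathbf v_j\|_1^2,\qquad \Lambda_S=\lambda^2\prod_{j\notin S}k_j/n_j .
$$
Since $J_h$ is monotone, we may decrease $\lambda$ until $\max_S\Lambda_S/T_S=1+\epsilon$. Fix a maximizing $S$, and take $\mathbf w_j=\bar{\mathbf 1}$ for $j\notin S$.

If $S=\emptyset$, the resulting linear statistic is $N(\sqrt{2(1+\epsilon)h},1)$ and its threshold is $\sqrt{2(h+3d)}$, so we are done. Otherwise, choose $t\in S$ with the largest $k_t$, and let $S'=S-t$.

Suppose first that $S'\neq\emptyset$, and put $\rho=(1+\epsilon)T_{S'}/\Lambda_{S'}\ge1$. Lemma 1 and the maximality of $S$ give, for $j\in S'$,
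$$
k_t=\frac{n_t\Lambda_{S'}}{\Lambda_S}\le\frac{T_S}{\rho\omega},\qquad
k_j=\frac{n_j\Lambda_{S'-j}}{\Lambda_{S'}}\le2\rho T_{S'}.\tag{7}
$$
It follows that $k_j\le\sqrt{k_tk_j}\le\sqrt{T_ST_{S'}}$ as well. For $j\in S'$, choose $\mathbf w_j$ by Lemma 2 with $k=\min(2\rho T_{S'},\sqrt{T_ST_{S'}})$. The value of $H$ for $(\mathbf w_j)_{j\ne t}$ then satisfies
$$
H\le C\rho\,\omega LT_{S'},\qquad H\le e^{-cL}T_S.\tag{8}
$$
If $S'=\emptyset$, then $H=h+3d$, and the second bound in (8) still holds.

In either case the contraction $\boldsymbol\xi$ has law $N(\mathbf y,I_{n_t})$, where
$$
\mathbf y\ge0,\qquad\|\mathbf y\|_2^2=(1+\epsilon-o(1))T_S,\qquad\|\mathbf y\|_1^2\le(1+\epsilon)T_Sk_t .
$$
Write $\mathbf y=\mathbf y'+\mathbf y''$, where $\mathbf y''$ contains the entries larger than $M$ and $\mathbf y'$ contains the others.

**Case 1: $\|\mathbf y''\|_2^2\ge\epsilon T_S/4$.** The vector $\mathbf y''$ has at most $k=2T_S/M^2$ nonzero entries, and $k\ge h$. Lemma 2, applied to $\mathbf y''/\|\mathbf y''\|_2$, gives $\mathbf w_t$ with penalty $O(\omega L^{-1/3}T_S)$ and
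$$
\langle\mathbf w_t,\mathbf y\rangle\ge\langle\mathbf w_t,\mathbf y''\rangle\ge\sqrt{\epsilon T_S/8}.
$$
The corresponding linear statistic has unit variance and threshold $o(\sqrt{T_S})$. It exceeds this threshold with probability tending to one.

**Case 2: $\|\mathbf y''\|_2^2<\epsilon T_S/4$.** Now $\|\mathbf y'\|_2^2\ge(1+2\epsilon/3)T_S$. We use the exponential statistic, and by monotonicity we may replace $\mathbf y$ with $\mathbf y'$. Put
$$
D=\sum_r(e^{ay_r'}-1)\ge\kappa a^2\|\mathbf y'\|_2^2\ge T_S .
$$
By (5) and (6), the statistic has mean at least $(1-o(1))D$ and variance at most $V(n_t+2e^{aM}D)$. By (8) and Lemma 1, both $BH$ and $Ve^{aM}$ are $o(D)$. Since $H\to\infty$, Chebyshev's inequality finishes the proof once we show that
$$
D^2\ge(1+\epsilon)\,2n_tVH.\tag{9}
$$

If $S'=\emptyset$, take $a^2=x_*$, so that $V=\kappa a^4$. Then $D^2\ge(1+2\epsilon/3)^2\,2n_tVh$, and (9) follows.

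If $S'\ne\emptyset$, take $a^2=\omega$, so that $V\le L$. Let $\bar y=\|\mathbf y'\|_2^2/\|\mathbf y'\|_1$. By (7),
$$
a\bar y\ge\gamma\sqrt\rho\,\omega,\qquad \gamma=\frac{1+2\epsilon/3}{\sqrt{1+\epsilon}}>1 .
$$
Apply Jensen's inequality to the convex function $(e^{ay}-1)/y$, with weights $y_r'/\|\mathbf y'\|_1$. Since $\phi$ increases beyond $x_*$,
$$
D\ge a^2\|\mathbf y'\|_2^2\,\phi(a\bar y)\ge\frac{c\,T_SL^{\gamma\sqrt\rho}}{\rho\omega}.
$$
Using $T_S^2\ge\omega n_tT_{S'}$ and (8), we obtain
$$
\frac{D^2}{n_tVH}\ge\frac{c\,L^{2\gamma\sqrt\rho-2}}{\rho^3\omega^2}\ge\frac{c\,L^{2\gamma-2}}{\omega^2}\to\infty .
$$
The second inequality uses $\log\rho\le2(\sqrt\rho-1)$. This proves (9). ∎

### A.3 From Testing to Estimation

A weakly correlated direction may also be declared significant when the $\mathbf v_j$ are easy to detect. We show that it cannot be the maximizer. The tool is Ehrhard's inequality [16]: for standard Gaussian measure $\Gamma$, convex sets $K_0,K_1$ and $r\in[0,1]$,
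$$
\Phi^{-1}\big(\Gamma((1-r)K_0+rK_1)\big)\ge(1-r)\Phi^{-1}(\Gamma(K_0))+r\,\Phi^{-1}(\Gamma(K_1)).
$$

The net has $|\mathcal N|\le\binom ps(3\log(p/s))^s\le e^{h+o(h)}$ points. Choose $\mathbf b_0\in\mathcal N$ with $\langle\mathbf b_0,\mathbf u\rangle=1-o(1)$, and let $\boldsymbol\mu=\mathbb E\mathbf X_{\mathbf b_0}$. Since $T(Ah)=(1+o(1))A^{2^{-d}}T(h)$, Proposition 1 gives $J_{Ah}(\mathbf X_{\mathbf b_0})>0$ with probability tending to one.

The function $J_{Ah}$ strictly increases along the all-ones tensor, so $J_{Ah}(\mathbf X_{\mathbf b_0})$ has no atoms. Let $m$ be the larger of $0$ and its $\Phi(-h^{1/4})$-quantile. The convex set $K=\{J_{Ah}\le m\}$ satisfies
$$
\mathbb P(\mathbf Z\in K)\ge1-e^{-Ah},\qquad\Phi(-h^{1/4})\le\mathbb P(\boldsymbol\mu+\mathbf Z\in K)=o(1).
$$

Fix $r\in(0,1-A^{-1/2})$. Ehrhard's inequality for $K$ and $K-\boldsymbol\mu$ gives
$$
\Phi^{-1}\big(\mathbb P(r\boldsymbol\mu+\mathbf Z\in K)\big)\ge(1-r-o(1))\sqrt{2Ah}.
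$$
By monotonicity, every $\mathbf b\in\mathcal N$ with $\langle\mathbf b,\mathbf u\rangle\le r\langle\mathbf b_0,\mathbf u\rangle$ therefore has
$$
\mathbb P(\mathbf X_{\mathbf b}\notin K)\le e^{-(1-r)^2Ah+o(h)} .
$$
Since $(1-r)^2A>1$, a union bound applies. With probability tending to one, all these $\mathbf X_{\mathbf b}$ lie in $K$ while $\mathbf X_{\mathbf b_0}$ does not. On that event $\langle\widehat{\mathbf u},\mathbf u\rangle\ge r-o(1)$. ∎

## Appendix B: Proof of Theorem 1(b)

Sections B.1 and B.2 assume only (2), so $h$ may be constant there. We write $\mathbb E_0$ for expectation under pure noise.

### B.1 A Least Favorable Prior

Fix $\delta\in(0,1)$. Put
$$
k_1=\lceil(1-\delta)T_1/x_*\rceil,\quad\Lambda_1=x_*k_1,\qquad
k_j=\lceil T_j/\omega\rceil,\quad\Lambda_j=\Lambda_{j-1}n_j/k_j\quad(j\ge2).
$$
By (3), $k_1/n_1\asymp T_0/T_1$, and $k_j/n_j=(1+o(1))T_{j-1}/T_j$ for $j\ge2$. With Lemma 1 this gives, for all $j$,
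$$
k_j\to\infty,\qquad k_j/n_j\le e^{-cL},\qquad\Lambda_j=(1-\delta+o(1))T_j.\tag{10}
$$

Draw independent sets $S_j\subseteq\{1,\dots,n_j\}$. For $j\ge2$, $S_j$ is uniform of size $k_j$. The set $S_1$ contains each index independently with probability $\eta=(k_1-k_1^{2/3})/n_1$. We condition on the event
$$
\mathcal E=\{k_1-2k_1^{2/3}\le|S_1|\le k_1\},
$$
whose probability tends to one by Chebyshev's inequality. Set
$$
\boldsymbol\mu=\sqrt{\frac{\Lambda_d}{k_1\cdots k_d}}\ \mathbf 1_{S_1}\otimes\dots\otimes\mathbf 1_{S_d}.
$$
Then $\|\boldsymbol\mu\|^2=(1-\delta+o(1))T(h)$. Let $f$ be the likelihood ratio of $\boldsymbol\mu+\mathbf Z$ against $\mathbf Z$ under this prior.

We compare $f$ with a simpler likelihood ratio, which sums modes $2,\dots,d$. Let $\boldsymbol\xi$ be the contraction of $\mathbf Y$ with $\bar{\mathbf 1}$ in those modes, let $R=R_{\sqrt{x_*}}$, and define
$$
f_0(\mathbf Y)=\prod_{r=1}^{n_1}\big(1-\eta+\eta R(\xi_r)\big).
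$$
Let $\mathbf Z,\mathbf Z'$ be jointly Gaussian noise tensors with cross-covariance $\alpha I$, where $\alpha\in[0,1]$. The corresponding variables $R(\xi_r)$ and $R(\xi'_r)$ have mean $1$, variance $\kappa x_*^2$ and correlation
$$
c_\alpha=\frac{e^{\alpha x_*}-1}{e^{x_*}-1}.
$$
Expand each factor to second order in $\eta$. The expected remainder is $O(\eta^3)$, because $R\ge0$ has all moments. Since $n_1\eta^2\kappa x_*^2=(2+o(1))(1-\delta)^2h$, we get
$$
\log\mathbb E\big[f_0(\mathbf Z)^\tau f_0(\mathbf Z')^{\tau'}\big]
=(1-\delta)^2h\,\big[\tau(\tau-1)+\tau'(\tau'-1)+2\tau\tau'c_\alpha\big]+o(h),\tag{11}
$$
uniformly in $\alpha\in[0,1]$ and $\tau,\tau'\in[0,2]$.

### B.2 Summing the Other Modes Loses Almost Nothing

**Proposition 2.** $\mathbb E_0[f^2/f_0]\le e^{o(h)}$.

*Proof.* Take two independent draws from the prior, and let $N_j=|S_j\cap S_j'|$. For $r\in[0,1]$ define
$$
F_j(r)=\log\mathbb E\exp\Big(\Lambda_d\,r\prod_{i>j}N_i/k_i\Big).
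$$

The contraction of $\boldsymbol\mu$ is $\sqrt{x_*}\,\mathbf 1_{S_1}$. So the likelihood ratio for a fixed $\boldsymbol\mu$ is $\prod_{r\in S_1}R(\xi_r)$ times the likelihood ratio of the orthogonal component, which is independent of $\boldsymbol\xi$. For two draws, the product of the orthogonal likelihood ratios has mean $\exp(\langle\boldsymbol\mu,\boldsymbol\mu'\rangle-x_*N_1)$.

Put $\pi_1=\eta$ and $\pi_0=1-\eta$. Integrating over $\xi_r$ gives the pair of membership indicators $(\beta,\beta')\in\{0,1\}^2$ the weight
$$
\pi_\beta\pi_{\beta'}\,\mathbb E\frac{R(Z)^{\beta+\beta'}}{1-\eta+\eta R(Z)} .
$$
These four weights sum to $\mathbb E[1-\eta+\eta R(Z)]=1$. The weight $q$ of $(1,1)$ is at most $10\eta^2$. Since $N_1\le k_1$ on $\mathcal E$,
$$
\mathbb E_0[f^2/f_0]\le\mathbb P(\mathcal E)^{-2}\ \mathbb E\Big[\mathbf 1\{N_1\le k_1\}\,e^{F_1(N_1/k_1)-x_*N_1}\Big],\tag{12}
$$
where from now on $N_1\sim\mathrm{Bin}(n_1,q)$.

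For every $j$, a union bound and (10) give
$$
\mathbb P(N_j=m)\le\Big(\frac{10e\,k_j^2}{n_jm}\Big)^m\le e^{-cLm}\qquad\text{for }m>k_j/\omega^2.\tag{13}
$$

Let $\nu=1-\delta/2$. We prove by downward induction that, uniformly in $r\in[0,1]$,
$$
F_j(r)\le(1+o(1))\,\Lambda_j\,r\,L^{\nu r}.\tag{14}
$$
This holds for $j=d$, since $F_d(r)=\Lambda_dr$. Suppose it holds for some $j\ge2$, and note that $e^{F_{j-1}(r)}=\mathbb Ee^{F_j(rN_j/k_j)}$.

If $N_j\le k_j/\omega^2$, then $L^{\nu N_j/k_j}\le e^{1/\omega}$. So the exponent is at most $xrN_j$, where $x=(1+o(1))\Lambda_j/k_j\le\nu\omega$.

If $N_j>k_j/\omega^2$, the exponent is at most $rN_j\omega L^\nu$. We have $e^{rt}-1\le re^t$ for $t\ge0$, and $\omega L^\nu=o(L)$. By (13), this range contributes at most
$$
r\sum_{m\ge1}e^{-m(cL-\omega L^\nu)}=r\cdot o(1)
$$
to $e^{F_{j-1}(r)}-1$. Hence $e^{F_{j-1}(r)}\le\mathbb Ee^{xrN_j}+r\cdot o(1)$.

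The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [18, Theorem 4]. Therefore
$$
F_{j-1}(r)\le\frac{k_j^2}{n_j}(e^{xr}-1)+r\cdot o(1)\le\frac{k_j^2}{n_j}\,xr\,L^{\nu r}+r\cdot o(1).
$$
Since $k_j^2x/n_j=(1+o(1))\Lambda_{j-1}$ and $\Lambda_{j-1}\to\infty$, this proves (14) for $j-1$.

Finally, insert (14) with $j=1$ into (12). If $N_1\le k_1/\omega^2$, the exponent is at most $o(1)N_1$. This range contributes at most $\exp(o(1)\,n_1q)=e^{o(h)}$, because $n_1q=O(h)$. For larger $N_1\le k_1$, the exponent is at most $2x_*L^\nu N_1$, and (13) shows that the contribution is $o(1)$. As $h$ is bounded below, the result follows. ∎

### B.3 The Sparse Factor Cannot Be Estimated

The next inequality depends on the choice of $x_*$.

**Lemma 3.** *For $\alpha\in[0,1]$, we have $2c_\alpha/(1+c_\alpha)\le\alpha$.*

*Proof.* We need $\chi(\alpha)=\alpha(e^{x_*}-1)-(2-\alpha)(e^{\alpha x_*}-1)\ge0$. We have $\chi(0)=\chi(1)=0$, and $\chi'(1)=0$ by the equation for $x_*$. Also
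$$
\chi''(\alpha)=x_*e^{\alpha x_*}\big(2-(2-\alpha)x_*\big).
$$
Since $1<x_*<2$, the function $\chi$ is first concave and then convex on $[0,1]$. On the convex part it lies above its tangent at $1$, which is zero. The concave part then has nonnegative values at both ends. ∎

Now let $h=s\log(p/s)$, which tends to infinity, and take $\delta=\epsilon$. Draw $I$ uniformly among sets of size $s$, independently of $\boldsymbol\mu$. Put $\mathbf u=\mathbf 1_I/\sqrt s$ and $\mathbf X=\mathbf u\otimes\boldsymbol\mu+\mathbf G$. Every such signal has $\theta\ge(1-\epsilon)\theta_{crit}$. Given $\mathbf u$, the likelihood ratio of $\mathbf X$ is $f(\mathbf X_{\mathbf u})$.

Fix $\alpha_0\in(0,1)$, put $\zeta=\delta\alpha_0/4$, and define
$$
\Omega=\{f\le e^{\zeta h}f_0\}\cap\{f_0\le e^{(1-\delta)h}\}.
$$
Proposition 2 gives $\mathbb E_0[f\,\mathbf 1\{f>e^{\zeta h}f_0\}]\le e^{-\zeta h+o(h)}$. The Cauchy–Schwarz inequality and (11) give
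$$
\Big(\mathbb E_0\big[f\,\mathbf 1\{f_0>e^{(1-\delta)h}\}\big]\Big)^2
\le\mathbb E_0[f^2/f_0]\;e^{-\delta(1-\delta)h}\,\mathbb E_0f_0^{1+\delta}
\le e^{-\delta^3(1-\delta)h+o(h)}.
$$
Hence $\mathbb P(\mathbf X_{\mathbf u}\notin\Omega)\to0$.

Let $\tilde f=f\mathbf 1_\Omega$. For every $\tau\in[0,1]$,
$$
\tilde f\le e^{\zeta h+(1-\tau)(1-\delta)h}f_0^\tau .
$$
Given $\mathbf u,\mathbf u'$ with inner product $\alpha$, take $\tau=\tau'=1/(1+c_\alpha)$. The bracket in (11) then vanishes, and $2(1-\tau)\le\alpha$ by Lemma 3. So
$$
\mathbb E_0\big[\tilde f(\mathbf X_{\mathbf u})\tilde f(\mathbf X_{\mathbf u'})\big]\le e^{2\zeta h+(1-\delta)\alpha h+o(h)}.\tag{15}
$$
Two independent draws from the prior have inner product $\alpha=m/s$ with probability at most $\binom sm(s/p)^m=\binom sme^{-\alpha h}$.

Now draw $\mathbf u'$ from the posterior given $\mathbf X$, so that $(\mathbf X,\mathbf u')$ has the same law as $(\mathbf X,\mathbf u)$. Let $\bar f(\mathbf X)$ be the prior average of $f(\mathbf X_{\mathbf u})$. The triple $(\mathbf X,\mathbf u,\mathbf u')$ has density $f(\mathbf X_{\mathbf u})f(\mathbf X_{\mathbf u'})/\bar f(\mathbf X)$ with respect to pure noise and two independent prior draws. Also $\mathbb P(\bar f(\mathbf X)<e^{-\zeta h})\le e^{-\zeta h}$. Summing (15) over $\alpha\geq\alpha_0$ gives
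$$
\mathbb P(\langle\mathbf u,\mathbf u'\rangle\ge\alpha_0)\le2\,\mathbb P(\mathbf X_{\mathbf u}\notin\Omega)+e^{-\zeta h}+2^se^{3\zeta h-\delta\alpha_0h+o(h)}.
$$
The right side tends to zero because $s=o(h)$. As $\alpha_0$ is arbitrary, $\mathbb E\langle\mathbf u,\mathbf u'\rangle\to0$.

Since $\mathbf u\ge0$, every estimator with $\|\widehat{\mathbf u}\|_2\le1$ satisfies
$$
\mathbb E|\langle\widehat{\mathbf u},\mathbf u\rangle|\le\mathbb E\sum_i|\widehat u_i|\,\mathbb E[u_i\mid\mathbf X]\le\mathbb E\big\|\mathbb E[\mathbf u\mid\mathbf X]\big\|_2\le\sqrt{\mathbb E\langle\mathbf u,\mathbf u'\rangle}\to0 .
$$
The infimum in Theorem 1(b) is at most this prior average. ∎

## Appendix C: Proofs of Theorems 2 and 3

**Theorem 2.**

a. Proposition 1 gives $\mathbb E|\widehat I\setminus I|\le2pe^{-h'}=2/\log p$. The tensor $\operatorname{sign}(u_i)\mathbf X_i$ has mean in $\mathcal C(|\theta u_i|)$, and $T(h')=(1+o(1))\beta_{crit}^2$. The power statement of Proposition 1 finishes the proof.

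b. Let $\widehat{\mathbf u}$ be the $i$th basis vector if $\widehat I=\{i\}$, and zero if $\widehat I$ is not a singleton. For $s=1$ we have $\mathbb E|\langle\widehat{\mathbf u},\mathbf u\rangle|=\mathbb P(\widehat I=I)$. Now apply Theorem 1(b). ∎

**Theorem 3.**

a. Let $h\to\infty$ so slowly that (2) holds and $T(h)=o(\lambda^2)$. Apply Proposition 1.

b. Fix a constant $h>0$ and use the prior of Section B.1 with $\delta=1/2$. Since $T(h)\asymp T(1)$, this prior is eventually supported on $\mathcal C(\lambda)$. By Proposition 2,
$$
\mathbb E_0|f-f_0|\le\big(\mathbb E_0[f^2/f_0]-1\big)^{1/2}\to0 .
$$
By (11), $\mathbb E_0f_0^2\to e^{h/2}$. Hence the minimax sum of errors is at least
$$
1-\tfrac12\mathbb E_0|f-1|\ge1-\tfrac12\sqrt{e^{h/2}-1}-o(1).
$$
Let $h\downarrow0$. ∎
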